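\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[scale=0.76]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\rmd}{\,\mathrm{d}}

\begin{document}

\title{Perfect Monotone Equilibrium from Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the existence theorem of \cite{HSX} for perfect monotone equilibrium. The theorem concerns Bayesian games with compact lattices of actions, atomless partially ordered types satisfying a separability condition, and bounded payoffs that are continuous in actions. It assumes that interim payoffs against monotone strategies are supermodular in own action and have increasing differences in own action and type. The original proof rests on the existence theorem of \cite{R2011}, and so on absolute retracts and the Eilenberg--Montgomery theorem. We use only Brouwer's theorem and basic measure theory and topology. The key is an explicit approximate best response that is monotone in types and continuous in the opponents' play. The proof also dispenses with the hypothesis that each action space is convex or has continuous lattice operations.
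\end{abstract}

\section{Introduction}

In many Bayesian games one looks for a pure strategy equilibrium in which higher types take higher actions. \cite{A2001}, \cite{M2003} and \cite{R2011} established the existence of such monotone equilibria in increasingly general settings. \cite{HSX} showed that, under the conditions of those papers, every monotone equilibrium may involve weakly dominated actions. Their main theorem restores admissibility. If interim payoffs against monotone strategies are supermodular and have increasing differences, then some monotone equilibrium is trembling-hand perfect, and it is admissible when actions are finite.

Their proof builds a sequence of perturbed games, applies Reny's existence theorem to each, and takes a limit. The fixed-point argument is thus contained in Reny's theorem, which is a deep result. Since the set of monotone best responses need not be convex, Reny shows that it is contractible, shows that the space of monotone strategies is an absolute retract, and invokes the theorem of \cite{EM1946} from algebraic topology. We show that none of these steps is needed under the assumptions of He, Sun and Xu.

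A simple example conveys the idea. A player has a type $t$, uniform on $[0,1]$, and two actions $0$ and $1$. Her gain from action $1$ is $x-\frac12$, where $x\in[0,1]$ summarizes the play of her opponents. Her best response jumps at $x=\frac12$, because all types switch together. Suppose instead that type $t$ looks at every $y$ within distance $t/m$ of $x$ and takes the highest action that is optimal at one of them. She then plays $1$ exactly when $x+t/m\ge\frac12$. This rule is monotone in $t$, it costs each type at most $1/m$, and the mass of types playing $1$ varies continuously with $x$.

The same device works in general. Let $x$ be a finite-dimensional parameter for the opponents' play, let $b^y$ be a monotone best response at the parameter $y$, and let $\psi$ be an increasing, atomless index of types with values in $[0,1]$. On a grid of mesh $1/m$, put
\[
h^x(t)=\bigvee\bigl\{b^y(t): y \text{ is a grid point and } m\|x-y\|\le 1+\psi(t)\bigr\}.
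\]
This is monotone because higher types take the join over a larger set. It is continuous in $x$, in the sense of almost everywhere convergence, because $\psi$ has no atoms. It is nearly optimal because, by supermodularity, the loss from playing $a\vee a'$ is at most the sum of the losses from $a$ and $a'$, and the number of terms is bounded independently of $m$. To obtain a finite-dimensional parameter, we approximate each monotone strategy by a lottery over a fixed finite set of monotone strategies. Perfection allows the opponents to randomize, so the error in this approximation is simply part of the tremble. Brouwer's theorem then applies.

The argument proves both the finite-action version and the general version of the existence theorem \citep[Theorems 1 and 2]{HSX}. It constructs no auxiliary games and quotes no equilibrium existence result. We also prove the version of Helly's selection theorem that it uses. The separate results of He, Sun and Xu on limit admissibility and on auctions with discontinuous payoffs are not treated here.

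The closest works are \cite{HSX} and \cite{R2011}, and we borrow from both. From the former comes the observation that the two assumptions on payoffs survive trembles whose probabilities do not depend on types. From the latter come Helly's theorem for partially ordered types and the index $\psi$, which Reny uses to contract a join-closed set of best responses by moving types in order. The monotonicity of the greatest best response is due to \cite{T1978}. What we add is the map $h^x$ with its loss bound, and the use of the finite approximation as a tremble.

This paper is also related to the literature on fixed points. Our projection onto a finite net is that of \cite{S1930}, and interpolating a correspondence on a fine grid goes back to \cite{K1941}. Joins serve as a substitute for convex combinations in \cite{HL1996}. \cite{MT2020} extend Reny's methods beyond monotone strategies. We do not reprove Reny's theorem under his weaker, ordinal hypotheses, since our argument adds up payoff inequalities.

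Section~\ref{sec-model} describes the model, Section~\ref{sec-results} states the results, and Section~\ref{sec-conclusion} concludes. Appendix~A contains the proofs.

\section{Bayesian Games}\label{sec-model}

A lattice is a partially ordered set in which any two points $a,a'$ have a least upper bound $a\vee a'$ (their join) and a greatest lower bound $a\wedge a'$. A map $f$ between partially ordered sets is increasing if $t\le t'$ implies $f(t)\le f(t')$. The model is that of \cite{HSX}.

\begin{itemize}
\item There are $n\ge2$ players, indexed by $i\in I$.

\item The action space $A_i$ is a nonempty lattice and a compact metric space. We scale its metric $d$ so that $d\le1$. The set $\cM(A_i)$ of Borel probability measures on $A_i$ carries the topology of weak convergence, which is the topology of the Prohorov metric.

\item The type space $T_i$ is partially ordered and has a $\sigma$-algebra $\cT_i$. Type profiles are drawn from a prior $\lambda$ on $T=\prod_iT_i$ with marginals $\lambda_i$. Each $(T_i,\cT_i,\lambda_i)$ is a complete and atomless probability space. A version $\lambda_{-i}(\cdot\,|\,t_i)$ of the conditional distribution of $t_{-i}$ given $t_i$ is fixed.

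\item The payoff $u_i(a,t)$ is bounded and jointly measurable. For each $t$ it is continuous in the action profile $a$.

\item A pure strategy is a measurable map $g_i\colon T_i\to A_i$. It is monotone if it is increasing. We write $\cF_i$ for the set of monotone strategies, $\cF=\prod_i\cF_i$ and $\cF_{-i}=\prod_{j\ne i}\cF_j$.

\item A mixed strategy is a transition probability $\sigma_i$ from $T_i$ to $A_i$. It is completely mixed if, at every type, it gives positive probability to every nonempty open set. A pure strategy $g_i$ is identified with $t_i\mapsto\delta_{g_i(t_i)}$.
\end{itemize}

Player $i$'s interim payoff is
\[
V_i(a_i,t_i;\sigma_{-i})=\int_{T_{-i}}\int_{A_{-i}}u_i(a_i,a_{-i},t)\bigotimes_{j\ne i}\sigma_j(t_j,\mathrm{d}a_j)\rmd\lambda_{-i}(t_{-i}\,|\,t_i).
\]
It is continuous in $a_i$ by bounded convergence, so its set of maximizers $\BR_i(t_i,\sigma_{-i})$ is nonempty and compact.

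\begin{defn}
A profile $g\in\cF$ is a monotone equilibrium if $g_i(t_i)\in\BR_i(t_i,g_{-i})$ for every $i$ and almost every $t_i$.
\end{defn}

\section{Main Results}\label{sec-results}

Both theorems use the following solution concept and assumptions, taken from \cite{HSX}. The concept adapts those of \cite{S1975} and \cite{SS1995}.

\begin{defn}\label{def-perfect}
A monotone equilibrium $g$ is perfect if there are completely mixed profiles $\sigma^1,\sigma^2,\ldots$ such that, for every $i$ and almost every $t_i$, as $k\to\infty$,
\begin{itemize}
\item[(1)] $\sigma_i^k(t_i)\to\delta_{g_i(t_i)}$ in $\cM(A_i)$, and
\item[(2)] $d\bigl(g_i(t_i),\BR_i(t_i,\sigma^k_{-i})\bigr)\to0$.
\end{itemize}
\end{defn}

\begin{assum}[Increasing differences]\label{assum-1}
For all $i$, $g_{-i}\in\cF_{-i}$ and $a_i\le a_i'$, the difference $V_i(a_i',t_i;g_{-i})-V_i(a_i,t_i;g_{-i})$ is increasing in $t_i$.
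\end{assum}

\begin{assum}[Supermodularity]\label{assum-2}
For all $i$, $g_{-i}\in\cF_{-i}$ and $t_i$, the function $v=V_i(\cdot,t_i;g_{-i})$ satisfies $v(a\vee a')+v(a\wedge a')\ge v(a)+v(a')$ for all $a,a'\in A_i$.
\end{assum}

\subsection{Bayesian games with finite action spaces}

When actions are finite, condition (2) says that $g_i(t_i)\in\BR_i(t_i,\sigma^k_{-i})$ for all large $k$. An action $a_i$ is weakly dominated at $t_i$ if some lottery over $A_i$ gives type $t_i$ at least as high an interim payoff against every mixed profile of the opponents, and a higher one against some profile. A pure profile $g$ is admissible if, for every $i$ and almost every $t_i$, the action $g_i(t_i)$ is not weakly dominated at $t_i$.

\begin{thm}[He, Sun and Xu]\label{thm-finite}
Let each $A_i$ be a finite sublattice of a Euclidean space, let $T_i=[0,1]^{l_i}$ with the product order, and let $\lambda$ have a Lebesgue density. If Assumptions~\ref{assum-1} and~\ref{assum-2} hold, then the game has a monotone equilibrium that is perfect and admissible.
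\end{thm}

\subsection{Bayesian games with general type and action spaces}

The general version imposes three conditions from \cite{R2011} on each player $i$.
\begin{itemize}
\item[(C1)] The set $\{(a,a'):a\le a'\}$ is closed in $A_i\times A_i$.
\item[(C2)] The set $\{(t,t'):t\le t'\}$ belongs to $\cT_i\otimes\cT_i$.
\item[(C3)] There is a countable set $T_i^0\subseteq T_i$ such that, whenever $\lambda_i(E)>0$, one has $t\le s\le t'$ for some $t,t'\in E$ and $s\in T_i^0$.
\end{itemize}

\begin{thm}\label{thm-general}
If a game as in Section~\ref{sec-model} satisfies (C1)--(C3) and Assumptions~\ref{assum-1} and~\ref{assum-2}, then it has a perfect monotone equilibrium.
\end{thm}

\begin{rmk}
This is Theorem 2 of \cite{HSX} with one hypothesis removed. They also require each $A_i$ to be either a convex subset of a locally convex space with a convex order, or a complete lattice in which $\vee$ and $\wedge$ are continuous. For an action space of neither kind, take the linear subspaces of $\bR^2$, ordered by inclusion, with the distance between their orthogonal projections as the metric. This is a compact lattice satisfying (C1). It is disconnected, and its join is discontinuous because any two distinct lines span the plane.
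\end{rmk}

\section{Conclusion}\label{sec-conclusion}

He, Sun and Xu impose increasing differences and supermodularity because these conditions survive trembles. The same conditions make the fixed-point problem elementary. They allow a monotone strategy to be replaced by a lottery over finitely many others, and they bound the loss from a join of nearly optimal actions. These two facts reduce the existence theorem to Brouwer's theorem on a product of simplices.

\appendix
\section*{Appendix A}
\setcounter{section}{1}

Appendix~\ref{app-lemmas} proves two lemmas. Theorem~\ref{thm-general} is proved in Appendix~\ref{app-general}, and Theorem~\ref{thm-finite} is deduced in Appendix~\ref{app-finite}.

\subsection{Two lemmas}\label{app-lemmas}

In this subsection we fix a player, assume (C1)--(C3), and drop the subscript $i$.

An increasing sequence in $A$ converges to its supremum. Indeed, by (C1), each cluster point is an upper bound of the sequence and lies below every upper bound, and $A$ is compact. Hence a nonempty countable set has a supremum, which is the limit of the joins of its first $k$ elements. It follows that a nonempty compact set closed under $\vee$ has a greatest element, namely the supremum of a countable dense subset. The dual statements hold for infima. In particular $A$ has a least and a greatest element, which serve as $\sup\emptyset$ and $\inf\emptyset$.

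The facts in the first lemma are due to \cite{R2011}.

\begin{lem}\label{lem-types}
\begin{itemize}
\item[(a)] There is an increasing measurable $\psi\colon T\to[0,1]$ whose level sets are all null.
\item[(b)] Every increasing map from $T$ to $A$ is measurable.
\item[(c)] Every sequence in $\cF$ has a subsequence that converges almost everywhere to an element of $\cF$.
\end{itemize}
\end{lem}

\begin{proof}
Write $T^0=\{s_1,s_2,\ldots\}$. By (C2), the sets $\{t:t\ge s\}$ and $\{t:t\le s\}$ are measurable. So are singletons, which are null because $\lambda$ is atomless.

(a) Let $\psi(t)=\sum_{k:\,s_k\le t}2^{-k}$. If $\{\psi=c\}\setminus T^0$ had positive measure, it would contain points $t,t'$ with $t\le s_k\le t'$ for some $k$. As $t\ne s_k$, the term $2^{-k}$ would appear in $\psi(t')$ but not in $\psi(t)$. This gives $\psi(t')>\psi(t)$, a contradiction.

For the other two parts, associate with any increasing $\varphi\colon T^0\to A$ the envelopes
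\[
\varphi^-(t)=\sup\{\varphi(s):s\in T^0,\ s\le t\},\qquad
\varphi^+(t)=\inf\{\varphi(s):s\in T^0,\ s\ge t\}.
\]
They are increasing, and $\varphi^-\le\varphi^+$. They are measurable, being pointwise limits of the simple functions obtained by using only $s_1,\ldots,s_k$. We claim that $\varphi^-=\varphi^+$ almost everywhere. By (C1), the set $\{(a,a'):a\not\le a'\}$ is a countable union of open rectangles $U\times W$. For each of them, the set $\{t:\varphi^+(t)\in U,\ \varphi^-(t)\in W\}$ is null. Otherwise it contains $t,t'$ with $t\le s\le t'$ for some $s\in T^0$, and then $\varphi^+(t)\le\varphi(s)\le\varphi^-(t')$ although $(\varphi^+(t),\varphi^-(t'))\in U\times W$. Thus $\varphi^+\le\varphi^-$ almost everywhere, which proves the claim.

(b) If $f$ is increasing and $\varphi$ is its restriction to $T^0$, then $\varphi^-\le f\le\varphi^+$. So $f=\varphi^-$ almost everywhere, and $f$ is measurable because $\lambda$ is complete.

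(c) By a diagonal argument, choose a subsequence $f^k$ that converges at every point of $T^0$. By (C1), the limit $\varphi$ is increasing, and for every $t$ each cluster point of $f^k(t)$ lies between $\varphi^-(t)$ and $\varphi^+(t)$. Hence $f^k\to\varphi^-$ almost everywhere.
\end{proof}

Part (b) of the second lemma is due to \cite{T1978}.

\begin{lem}\label{lem-loss}
Let $v\colon A\times T\to\bR$ be continuous and supermodular in $a$, with increasing differences in $(a,t)$. Define the loss $r(a,t)=\max_{a'}v(a',t)-v(a,t)$. Then
\begin{itemize}
\item[(a)] $r(a\vee a',t)\le r(a,t)+r(a',t)$ for all $a,a',t$;
\item[(b)] there is $b\in\cF$ with $r(b(t),t)=0$ for all $t$.
\end{itemize}
\end{lem}

\begin{proof}
Supermodularity gives $r(a\vee a',t)+r(a\wedge a',t)\le r(a,t)+r(a',t)$, and (a) follows since $r\ge0$. By (a), the nonempty compact set of maximizers of $v(\cdot,t)$ is closed under $\vee$. Let $b(t)$ be its greatest element. For $t\le t'$, $a=b(t)$ and $a'=b(t')$,
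\[
v(a\vee a',t')-v(a',t')\ \ge\ v(a,t')-v(a\wedge a',t')\ \ge\ v(a,t)-v(a\wedge a',t)\ \ge\ 0.
\]
So $a\vee a'$ is a maximizer at $t'$, which forces $a\le a'$. By Lemma~\ref{lem-types}(b), $b\in\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-general}}\label{app-general}

The proof has four steps. In the first three, $\epsilon\in(0,1)$ is fixed.
\begin{itemize}
\item Step 1 approximates each $g\in\cF$ by a completely mixed profile $\sigma^{\pi(g)}$, where $\pi(g)$ lies in a product of simplices $X$.
\item Step 2 constructs a monotone approximate best response $h^x$ to $\sigma^x$, continuous in $x$.
\item Step 3 applies Brouwer's theorem to $x\mapsto\pi(h^x)$, and finds $g^\epsilon\in\cF$ that is an exact best response to its own approximation.
\item Step 4 lets $\epsilon$ tend to zero.
\end{itemize}

\noindent\textbf{Step 1.}
For $f,f'\in\cF_i$, let $D_i(f,f')=\int d(f(t_i),f'(t_i))\rmd\lambda_i$. By Lemma~\ref{lem-types}(c) and bounded convergence, $\cF_i$ is compact in this pseudometric. Choose a finite set $N_i\subseteq\cF_i$ such that every element of $\cF_i$ is at distance less than $\epsilon$ from $N_i$. Let $X$ be the set of all $x=(x_i)_{i\in I}$, where $x_i$ is a probability vector on $N_i$. It is a compact convex subset of $\bR^q$, with $q=\sum_i|N_i|$, and we give it the maximum norm. Define $\pi\colon\cF\to X$ by
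\[
\pi_i(g)(f)=\frac{\max\{0,\epsilon-D_i(f,g_i)\}}{\sum_{f'\in N_i}\max\{0,\epsilon-D_i(f',g_i)\}},\qquad f\in N_i.
\]
The denominator is positive, so $\pi(g^k)\to\pi(g)$ whenever $g_i^k\to g_i$ almost everywhere for each $i$.

Let $\mu_i$ be a probability measure concentrated on a countable dense subset of $A_i$, with positive mass at each point of that subset. For $x\in X$, define the completely mixed profile
\begin{equation}\label{eq-sigma}
\sigma_i^x(t_i)=(1-\epsilon)\sum_{f\in N_i}x_i(f)\,\delta_{f(t_i)}+\epsilon\mu_i.
\end{equation}
Since $d\le1$ and $\pi_i(g)$ puts weight only on strategies within $\epsilon$ of $g_i$,
\begin{equation}\label{eq-close}
\int_{T_i}\int_{A_i}d(a,g_i(t_i))\,\sigma_i^{\pi(g)}(t_i,\mathrm{d}a)\rmd\lambda_i\le2\epsilon\qquad\text{for all }g\in\cF.
\end{equation}

Constant strategies are monotone. Hence $\sigma_j^x$ is a lottery over countably many monotone strategies, with weights that do not depend on $t_j$. It follows that $V_i(\cdot,\cdot\,;\sigma^x_{-i})$ is a countable convex combination of the uniformly bounded functions $V_i(\cdot,\cdot\,;g_{-i})$, $g_{-i}\in\cF_{-i}$. By Assumptions~\ref{assum-1} and~\ref{assum-2}, it satisfies the hypotheses of Lemma~\ref{lem-loss}. Let $r_i^x$ be its loss function, and let $b_i^x\in\cF_i$ be the best response given by that lemma.

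By \eqref{eq-sigma}, $V_i(a,t_i;\sigma^x_{-i})$ is a polynomial in $x$ of degree at most $n-1$, with coefficients bounded by $\sup|u_i|$. So there is a constant $L$ such that, for all $i$, $a$, $t_i$ and $x,y\in X$,
\begin{equation}\label{eq-lip}
|r_i^x(a,t_i)-r_i^y(a,t_i)|\le L\|x-y\|.
\end{equation}

\medskip
\noindent\textbf{Step 2.}
Fix an integer $m\ge1$, and let $X_m$ be the finite set of points of $X$ whose coordinates are multiples of $1/m$. Every $x\in X$ is within $1/m$ of some point of $X_m$, as one sees by rounding down the partial sums of each $x_i$. It is within $2/m$ of at most $5^q$ points of $X_m$. With $\psi_i$ from Lemma~\ref{lem-types}(a), define
\begin{equation}\label{eq-h}
h_i^x(t_i)=\bigvee\bigl\{b_i^y(t_i):\ y\in X_m,\ m\|x-y\|\le1+\psi_i(t_i)\bigr\}.
\end{equation}
This has three properties.

\emph{Monotonicity.} As $t_i$ increases, the set of $y$ in \eqref{eq-h} grows and each $b_i^y(t_i)$ increases. Thus $h^x\in\cF$.

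\emph{Continuity.} Let $x^k\to x$. For almost every $t_i$, the number $1+\psi_i(t_i)$ differs from the finitely many numbers $m\|x-y\|$, $y\in X_m$. For such $t_i$ and large $k$, the set of $y$ in \eqref{eq-h} is the same at $x^k$ as at $x$. Thus $h_i^{x^k}\to h_i^x$ almost everywhere.

\emph{Small loss.} The join has at most $5^q$ terms. Each term $b_i^y(t_i)$ has loss zero at $y$, and so has loss at most $2L/m$ at $x$ by \eqref{eq-lip}. By Lemma~\ref{lem-loss}(a),
\begin{equation}\label{eq-loss}
r_i^x(h_i^x(t_i),t_i)\le 5^q\cdot\frac{2L}{m}\qquad\text{for all }t_i.
\end{equation}

\medskip
\noindent\textbf{Step 3.}
The map $x\mapsto\pi(h^x)$ from $X$ to itself is continuous. By Brouwer's theorem it has a fixed point $x^m$. Write $f^m\in\cF$ for the profile \eqref{eq-h} at $x^m$, so that $x^m=\pi(f^m)$.

Now let $m\to\infty$; the constants $q$ and $L$ do not depend on $m$. By Lemma~\ref{lem-types}(c), along a subsequence $f^m$ converges almost everywhere to some $g^\epsilon\in\cF$. Then $x^m$ converges to $x=\pi(g^\epsilon)$. By \eqref{eq-lip} and \eqref{eq-loss},
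\[
r_i^x(f_i^m(t_i),t_i)\le 5^q\cdot\frac{2L}{m}+L\|x^m-x\|\to0.
\]
The loss is continuous in the action, and therefore
\begin{equation}\label{eq-br}
g_i^\epsilon(t_i)\in\BR_i\bigl(t_i,\sigma_{-i}^{\pi(g^\epsilon)}\bigr)\qquad\text{for every $i$ and almost every $t_i$.}
\end{equation}

\medskip
\noindent\textbf{Step 4.}
Carry out Steps 1--3 with $\epsilon=2^{-k}$, and write $g^k$ and $\sigma^k$ for the resulting $g^\epsilon$ and $\sigma^{\pi(g^\epsilon)}$. The bounds in \eqref{eq-close} are summable in $k$, so $\int d(a,g_i^k(t_i))\,\sigma_i^k(t_i,\mathrm{d}a)\to0$ for almost every $t_i$. By Lemma~\ref{lem-types}(c), pass to a subsequence along which $g^k$ converges almost everywhere to some $g\in\cF$. With \eqref{eq-br}, this gives null sets $Z_i\subseteq T_i$ such that, for $t_i\notin Z_i$,
\begin{equation}\label{eq-limit}
g_i^k(t_i)\to g_i(t_i),\qquad \sigma_i^k(t_i)\to\delta_{g_i(t_i)},\qquad g_i^k(t_i)\in\BR_i(t_i,\sigma_{-i}^k)\ \text{ for all }k.
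\end{equation}
Conditions (1) and (2) of Definition~\ref{def-perfect} follow at once.

It remains to check that $g$ is an equilibrium. The event that $t_j\in Z_j$ for some $j\ne i$ is $\lambda$-null, so it is $\lambda_{-i}(\cdot\,|\,t_i)$-null for almost every $t_i$. Fix such a type $t_i\notin Z_i$, and let $a^k\to a$ in $A_i$. For $\lambda_{-i}(\cdot\,|\,t_i)$-almost every $t_{-i}$, the measures $\delta_{a^k}\otimes\bigotimes_{j\ne i}\sigma_j^k(t_j)$ converge weakly to the point mass at $(a,g_{-i}(t_{-i}))$. As $u_i$ is bounded and continuous in actions, bounded convergence yields $V_i(a^k,t_i;\sigma^k_{-i})\to V_i(a,t_i;g_{-i})$. For any $a'\in A_i$, we may therefore take limits on both sides of
\[
V_i(g_i^k(t_i),t_i;\sigma^k_{-i})\ge V_i(a',t_i;\sigma^k_{-i}).
\]
This shows that $g_i(t_i)\in\BR_i(t_i,g_{-i})$, and Theorem~\ref{thm-general} is proved. \qed

\begin{rmk}
\cite{HSX} note that their proof also gives perfection in the strong sense of \cite{SS1995}. Their construction supplies, for each $\epsilon$, a profile $g\in\cF$ that is a best response to the strategies $(1-\epsilon)\delta_{g_j(\cdot)}+\epsilon\mu_j$. The proof above supplies such a profile too. Keep $\epsilon$ fixed in \eqref{eq-sigma}, and use the radius $2^{-k}$ in place of $\epsilon$ when defining $N_i$ and $\pi$. Steps 2 and 3 are unchanged. In Step 4, the summability argument, applied to the lotteries over $N_j$, gives $\sigma_j^k(t_j)\to(1-\epsilon)\delta_{g_j(t_j)}+\epsilon\mu_j$. The last paragraph then applies with this limit in place of $\delta_{g_j(t_j)}$.
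\end{rmk}

\subsection{Proof of Theorem~\ref{thm-finite}}\label{app-finite}

Conditions (C1) and (C2) are clear. For (C3), let $T_i^0$ be the set of rational points of $T_i$. A set of positive $\lambda_i$-measure contains a Borel set of positive Lebesgue measure. By Fubini's theorem, it contains two distinct points on a line parallel to $(1,\ldots,1)$, and a rational point lies between them. So the proof of Theorem~\ref{thm-general} gives a perfect monotone equilibrium $g$, with trembles $\sigma^k$ of the form \eqref{eq-sigma}.

Admissibility follows by the usual argument. For almost every $t_i$ there is a $k$ with $g_i(t_i)\in\BR_i(t_i,\sigma^k_{-i})$. Fix such $t_i$ and $k$, and suppose that a lottery $\tau$ weakly dominates $g_i(t_i)$ at $t_i$. Then the gain
\[
\Gamma(\alpha_{-i})=\sum_{a\in A_i}\tau(a)V_i(a,t_i;\alpha_{-i})-V_i(g_i(t_i),t_i;\alpha_{-i})
\]
is nonnegative at every mixed profile $\alpha_{-i}$ and positive at some $\hat\alpha_{-i}$. By \eqref{eq-sigma}, there is $c\in(0,1)$ such that each $\sigma_j^k$ gives every action probability at least $c$ at every type. Thus $\sigma_j^k=c\hat\alpha_j+(1-c)\beta_j$ for some mixed strategy $\beta_j$. Since $\Gamma$ is nonnegative and affine in each opponent's strategy, $\Gamma(\sigma^k_{-i})\ge c^{n-1}\Gamma(\hat\alpha_{-i})>0$. This contradicts $g_i(t_i)\in\BR_i(t_i,\sigma^k_{-i})$. \qed

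\end{document}
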